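\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\II}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\sig}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\Breg}{\mathcal B_{\rm reg}}
\newcommand{\Bpar}{\mathcal B_{\rm par}}
\newcommand{\Ror}{R_{\rm or}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bt}{\mathbf t}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\qed}{\hfill$\Box$}

\title{\Large\bf Functional Laplace deconvolution with an unknown kinetic model}
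\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe the Laplace convolutions of $N$ curves with a known kernel, each in white noise of level $\sig$. The curves follow a kinetic model with $d$ parameters. Both the model and the parameters are unknown, and no spatial smoothness is assumed. The model lies in an anisotropic Laguerre-Sobolev ball, with smoothness $s\ge1/2$ in time and smallest mixed smoothness $\alpha\ge1$ in the parameters. The Laplace transform of the kernel has no zeros in the closed right half-plane and decays at order $r>1/2$. For $\sig\to0$ and $N=\sig^{-\nu}$, we find the minimax risk in two classes, up to logarithmic factors. Over uniformly identifiable models it is $\sig^2$ plus the rate of functional deconvolution with observed parameters. If $\nu>\max\{1/\alpha,2r/s\}$, one adaptive estimator matches, with leading constant one, an oracle that knows such a model. Over all models that would give nearly parametric accuracy if they were known, new rates appear, and the threshold for that accuracy rises to $\max\{1/\alpha+2r/s,\ 1/s+2r/(s+r)\}$. Both thresholds are sharp and do not depend on $d$. The estimator uses exhaustive search.

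\vspace{2mm}
{\bf Keywords and phrases}: Laplace deconvolution, latent parameters, minimax rate, oracle inequality, perfusion imaging

\vspace{2mm}
{\bf AMS Subject Classification}: Primary 62G05; Secondary 62C20, 65R32
\end{abstract}

\section{Introduction}

Suppose that $N$ curves $f_1,\dots,f_N$ are observed through the equations
\begin{equation}\label{model}
Y_i(t)=q_i(t)+\sig\xi_i(t),\qquad q_i(t)=\int_0^tg(t-z)f_i(z)\,dz,\qquad f_i=\Phi(u_i).
\end{equation}
The kernel $g$ is known and the $\xi_i$ are independent Gaussian white noises on $[0,\infty)$. The points $u_i$ belong to $U=[0,1]^d$, and $\Phi$ maps $U$ into $L^2(0,\infty)$. We call $\Phi$ the \emph{kinetic model}. Both $\Phi$ and $\bu=(u_1,\dots,u_N)$ are unknown, and the goal is to recover all the curves.

The problem comes from Dynamic Contrast Enhanced (DCE) imaging. There $i$ labels a voxel, $g$ is the arterial input function, and $f_i$ describes how long the contrast agent stays in the voxel. The vector $u_i$ collects physiological quantities such as flow and permeability. In practice one has to choose between two approaches. One can postulate $\Phi$, for instance a compartment model (see Sourbron and Buckley (2013)), and fit $u_i$ in each voxel. The squared error is then of order $\sig^2$, but only if the postulate is right. Or one can deconvolve each curve nonparametrically, as in Abramovich {\it et al.}~(2013), Vareschi (2015) and Comte {\it et al.}~(2017). For Laguerre-Sobolev smoothness $s$ and a kernel of order $r$, this gives the much larger error $\sig^{2s/(s+r)}$, up to logarithms.

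Benhaddou, Pensky and Rajapakshage (2019), cited below as BPR, reduce the nonparametric error by pooling voxels. Their setting corresponds to \eqref{model} with $d=2$ and with $u_i$ equal to the known position of the voxel. With $\eps=\sig/\sqrt N$ and smallest spatial smoothness $\alpha$, their rate is
\begin{equation}\label{bpr}
\max\{\eps^{2s/(s+r)},\ \eps^{4\alpha/(2\alpha+1)}\}
\end{equation}
up to logarithms. It requires neighboring voxels to be alike, which is doubtful in a heterogeneous tumor. The alternative that BPR discuss is to cluster the curves, at the price of recovering only cluster averages. Rajapakshage and Pensky (2020) found minimax rates for inverse problems in which the curves take finitely many values.

We ask whether the scan itself can supply the kinetic model, so that every curve is recovered with parametric accuracy, and how many voxels this takes. We keep the smoothness class of BPR, but impose it in the hidden variable $u$ and let $\bu$ be arbitrary. Let $N=\sig^{-\nu}$, $\sig\to0$, $s\ge1/2$, $\alpha\ge1$, and let $g$ satisfy Assumption~A of Section~3. All rates below hold up to logarithmic factors, and one estimator attains them without knowing the smoothness.

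First, consider uniformly identifiable models, which we call regular. The minimax risk is $\sig^2+\Delta_0$, where $\Delta_0$ is the rate with $\bu$ observed. It equals \eqref{bpr} when $\nu\ge1/\alpha$. If $\nu$ exceeds
\begin{equation}\label{nu0}
\nu_0=\max\Big\{\frac1\alpha,\ \frac{2r}s\Big\},
\end{equation}
our risk is at most $1+o(1)$ times the risk of an oracle that knows $\Phi$, plus $o(\sig^2)$. For a fixed smooth identifiable model with nonsingular information and interior parameters, we thus reach the Cram\'er-Rao bound of a model that was never specified. For $\nu<\nu_0$ no estimator attains even the rate $\sig^2$ over the class.

Second, consider all models that would give nearly parametric accuracy if they were known. Then the minimax risk contains two new terms, and the sharp threshold becomes
\begin{equation}\label{nu1}
\nu_1=\max\Big\{\frac1\alpha+\frac{2r}s,\ \ \frac1s+\frac{2r}{s+r}\Big\}.
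\end{equation}
The two exponents in \eqref{nu0} now add up. Finally, if $\nu>1/\min(\alpha,s)+2r/s$, we match the oracle with leading constant one for every model in the ball, with no identifiability condition at all. This last exponent is sharp when $\alpha\le s$.

Several other lines of work are close. Gao {\it et al.}~(2015) found the cost of an unobserved design in graphon estimation. Genovese {\it et al.}~(2012) and Aamari and Levrard (2019) estimate manifolds from direct observations in a fixed dimension, and Saha and Guntuboyina (2020) study empirical Bayes denoising in a fixed dimension. These results do not control a norm that is stronger than the norm of the data, which is the main difficulty here. Alberti {\it et al.}~(2023) prove stability for inverse problems on a known manifold. In dynamic imaging, Jiang {\it et al.}~(2016) pool voxels through principal components, and Huang (2026) studies pooling under a known model with an unknown input. To our knowledge, the minimax risk in \eqref{model} has not been determined before. Our results concern statistical limits only. The estimator is not computable in polynomial time, and we do not optimize the powers of the logarithm.

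Section~2 constructs the estimator. Sections~3 and~4 state the lower and upper bounds, and Section~5 applies them to kinetic modeling. Section~6 contains the proofs, which use facts on Toeplitz matrices collected in Section~7.

\section{Estimation algorithm}

Let $H=L^2(0,\infty)$, with norm $\|\cdot\|$, and write $Gf=g*f$. Let $\ph_0,\ph_1,\dots$ be the orthonormal Laguerre functions, and put
\[
\|f\|_s^2=\sum_{l\ge0}(l+1)^{2s}\langle f,\ph_l\rangle^2,\qquad \eps=\sig/\sqrt N,\qquad L=\log(1/\eps).
\]
An observation is identified with its sequence of Laguerre coefficients. For a rule $\delta$ applied to one curve at noise level $x$, write
\[
\rho_x(\delta,f)=\EE\|\delta(Gf+x\xi)-f\|^2 .
\]
The letter $\kappa$ denotes a sufficiently large constant that depends only on $d$.

Let $\Pi_m$ be the projection onto $H_m={\rm span}\{\ph_l:2^m\le l+1<2^{m+1}\}$. The matrix of $G$ in the Laguerre basis is lower triangular. Define $D_m$ by taking the first $2^{m+1}$ coefficients, applying the inverse of the corresponding section of $G$, and then applying $\Pi_m$. Then $D_mG=\Pi_m$. The Frobenius norm of $D_m$ is denoted by $\|D_m\|_F$.

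Fix compactly supported $r_0$-regular orthonormal wavelets on $\RR$, with the scaling functions counted at level zero. Let $\psi_\om$ be their $d$-fold tensor products, and let $|\om|$ be the sum of the $d$ levels. Let $\Omega$ consist of the indices such that $2^{|\om|}\le\eps^{-8}$ and $\psi_\om\not\equiv0$ on $U$. Let $U_\eps$ be the grid in $U$ with step $1/\lceil\eps^{-8}\rceil$. The dictionary $\cN$ is the finite set of maps
\[
\Psi(u)=\sum_{l<\eps^{-4}}\sum_{\om\in\Omega}a_{l\om}\psi_\om(u)\ph_l,\qquad a_{l\om}\in\eps^{10}\ZZ\cap[-1/\eps,1/\eps].
\]
The weight of $\Psi$ is $w(\Psi)=\kappa L\,(1+\#\{(l,\om):a_{l\om}\ne0\})$.

\pf{Step 1: splitting the noise}
Generate independent white noises $\xi_i'$. With $\tau=L^{-2}$, put
\[
Y_i^+=Y_i+\tau\sig\xi_i',\qquad Y_i^-=Y_i-\tau^{-1}\sig\xi_i' .
\]
These are independent observations of $q_i$ with noise levels $\sig_\pm=\sig(1+\tau^{\pm2})^{1/2}$. Also, $Y_i=(Y_i^++\tau^2Y_i^-)/(1+\tau^2)$. This device goes back at least to Nemirovski (2000), and Pang {\it et al.}~(2021) use it to train denoisers.

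\pf{Step 2: denoising}
Put $z=4\log(2N|U_\eps|)$, $\lambda=4z+2$ and
\begin{equation}\label{ell}
\ell_i(\Psi)=\sig_+^{-2}\min_{u\in U_\eps}\big\{\|G\Psi(u)\|^2-2\langle Y_i^+,G\Psi(u)\rangle\big\}.
\end{equation}
Let $\widehat\Psi\in\cN$ minimize
\begin{equation}\label{crit}
\Lambda(\Psi)=\max_{\Psi'\in\cN}\Big\{\sum_{i=1}^N\big[\ell_i(\Psi)-\ell_i(\Psi')-\lambda\big]_+-16w(\Psi')\Big\}+16w(\Psi).
\end{equation}
Let $\widehat q_i$ be a point $G\widehat\Psi(u)$ that attains the minimum in $\ell_i(\widehat\Psi)$. The pairwise form of \eqref{crit} follows Baraud {\it et al.}~(2017). The margin $\lambda$ prevents small gains in many voxels from paying for large errors in a few.

\pf{Step 3: candidates}
Let $n_0=\lceil\kappa L\rceil$. Generate further independent white noises $\xi_l''$ and define the random sketch $Tq=n_0^{-1/2}\sum_{l<n_0}\langle\xi''_l,q\rangle\ph_l$. For each block $m$, the candidates are the following subsets of $H_m^N$.
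\begin{itemize}
\item[(a)] The whole space $H_m^N$, with weight $\kappa LN$.

\item[(b)] For $\Xi\in\cN$, let $\widehat u_i(\Xi)$ minimize $\|T\widehat q_i-\Xi(u)\|$ over $u\in U_\eps$. For each $S\subset\Omega$, take the space of arrays
\[
\Big(\sum_{\om\in S}\psi_\om(\widehat u_i(\Xi))\,c_\om\Big)_{i\le N},\qquad c_\om\in H_m,
\]
with weight $w(\Xi)+\kappa L|S|$.

\item[(c)] Partition $U$ into $n_1=\lceil2\sqrt dL\rceil^d$ equal cubes $Q$. Let $\Psi\in\cN$, and let $\bt=(t_Q)$ have entries in $\eps^{10}\ZZ\cap[0,1/\eps]$. Suppose that some rule satisfies $\rho_{\sig_+}(\delta,\Psi(u))\le t_Q$ for all $Q$ and all $u\in Q\cap U_\eps$. Fix such a rule $\delta_{\Psi,\bt}$, projected onto the convex hull of $\Psi(U_\eps)$. Take the single array $(\Pi_m\delta_{\Psi,\bt}(Y_i^+))_{i\le N}$, with weight $w(\Psi)+\kappa Ln_1$.
\end{itemize}
Each index or coefficient above has at most $e^{C_dL}$ possible values. Hence, for large $\kappa$ and small $\eps$, the sum of $e^{-w}$ is at most $\eps^5$, both over $\cN$ and over the candidates.

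\pf{Step 4: deconvolution}
Add the set $\{0\}$ with weight zero. If $\eps\|D_m\|_F\le1$, let $(\widehat f_{im})_{i\le N}$ minimize
\[
\sum_{i=1}^N\|D_mY_i^--x_i\|^2+10L\sig_-^2\|D_m\|_F^2\,w(\cM)
\]
over all these sets $\cM$ and all $(x_i)\in\cM$. Otherwise put $\widehat f_{im}=0$. The estimator is
\begin{equation}\label{fhat}
\widehat f_i=\sum_{m\ge0}\widehat f_{im}.
\end{equation}
It depends only on $g$, $\sig$, $N$, $d$ and the wavelets. Each block chooses its own latent coordinates, so a noisy block can use coarse ones. Averaging over the auxiliary noises gives a nonrandomized estimator whose risk is no larger.

\section{Minimax lower bounds for the risk}

{\bf Assumption A.} For some $r>1/2$ and $c_g,C_g>0$, the Laplace transform $\widetilde g$ of $g$ satisfies
\[
c_g\le|p+1/2|^r\,|\widetilde g(p)|\le C_g,\qquad \operatorname{Re}p>0 .
\]
The kernels of BPR satisfy this with integer $r$. Indeed, for them $\widetilde g$ is continuous and has no zeros in the closed half-plane, and $p^r\widetilde g(p)$ has a nonzero limit at infinity. The gamma kernels $t^{r-1}e^{-bt}$, $b>0$, satisfy it as well.

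Let $s\ge1/2$ and $1\le\alpha=\alpha_1\le\dots\le\alpha_d$, with $\alpha<r_0$. The ball $\cB$ consists of the restrictions to $U$ of maps $\Phi:\RR^d\to H$ whose Fourier transforms satisfy
\[
\int_{\RR^d}\prod_{j=1}^d(1+\zeta_j^2)^{\alpha_j}\,\|\mathcal F\Phi(\zeta)\|_s^2\,d\zeta\le A^2 .
\]
This is the nonperiodic, $d$-dimensional form of the Laguerre-Sobolev ball of BPR with polynomial weights. By the wavelet characterization of Sobolev spaces (Meyer (1992)), applied in each variable, the wavelet coefficients of $\Phi\in\cB$ satisfy
\begin{equation}\label{wav}
\sum_\om4^{\alpha|\om|}\|\Phi_\om\|_s^2\le C .
\end{equation}

\emph{Throughout the paper these assumptions hold, $1\le N\le\sig^{-\bar\nu}$ for some fixed $\bar\nu$, and $\sig$ is small enough.} Positive constants $c,C$ do not depend on $\sig$, $N$, $\Phi$, $\bu$ or $m$. We write $x\preceq y$ if $x\le L^Cy$, and we put
\[
\mu=\frac s{s+r},\qquad\beta=\min(\alpha,s).
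\]

The risk of an estimator, and the minimax risk over a class $\mathcal C$ of models, are
\[
\cR(\widetilde f;\Phi,\bu)=\frac1N\sum_{i=1}^N\EE\|\widetilde f_i-\Phi(u_i)\|^2,\qquad
\cR(\mathcal C)=\inf_{\widetilde f}\ \sup_{\Phi\in\mathcal C,\ \bu\in U^N}\cR(\widetilde f;\Phi,\bu).
\]
If $\Phi$ is known, the minimax risk for one curve at noise level $x$ is
\[
R(\Phi,x)=\inf_\delta\sup_{u\in U}\rho_x(\delta,\Phi(u)).
\]
For a fixed constant $B$, we study the classes
\begin{align*}
\Breg&=\{\Phi\in\cB:\ \|\Phi(u)-\Phi(v)\|_s\le B\|G\Phi(u)-G\Phi(v)\|\ \text{ for all }u,v\in U\},\\
\Bpar&=\{\Phi\in\cB:\ R(\Phi,\sig L)\le\sig^2L^4\}.
\end{align*}
Models in $\Breg$ are called regular. The class $\Bpar$ contains the models that, if known, would give parametric accuracy up to logarithms, with a logarithmic margin in the noise level. Inequality \eqref{known} below shows that $\Breg\subset\Bpar$. The two rates are
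\begin{align}
\Delta_0&=\begin{cases}\max\{\eps^{2\mu},\ \eps^{4\alpha/(2\alpha+1)}\},&N\ge\sig^{-1/\alpha},\\[1mm]
\max\{\eps^{2\mu},\ \sig^{2\mu}N^{-2\alpha(1-\mu)}\},&N<\sig^{-1/\alpha},\end{cases}\label{D0}\\
\Delta_1&=\sig^{2\mu}\min\Big\{1,\ \Big(\frac{\sig^{-1/\alpha}}N\Big)^{\mu}+\frac{\sig^{-1/s}}N\Big\}.\label{D1}
\end{align}

\begin{theorem}\label{th:low}
{\rm(i)} There is a constant $B_0$, depending only on $g$, such that for $B\ge B_0$
\[
\cR(\Breg)\ge c\,(\sig^2+\Delta_0).
\]
The lower bound $c\Delta_0$ holds even if $\bu$ is revealed to the estimator.

{\rm(ii)} One has $\cR(\Bpar)\ge c\,(\sig^2+L^{-C}\Delta_1)$.
\end{theorem}

Both new terms in \eqref{D1} come from models with two sheets that are close after convolution and far apart before it. An oracle can tell on which sheet a voxel lies. Without the model, about $\sig^{-1/\alpha}$ groups of voxels can each hide their sheet, and each group must then be deconvolved separately. This gives the first term. The sheets can also be separated in an unknown direction of a space of dimension about $\sig^{-1/s}$, and that many voxels are needed to find it. This gives the second term.

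\section{Upper bounds for the risk}

We compare $\widehat f$ with an oracle that is at least as accurate as $R(\Phi,\sig)$, namely
\begin{equation}\label{oracle}
\Ror=\Ror(\Phi,\bu)=\inf_\delta\ \frac1N\sum_{i=1}^N\ \sup_{u\in U,\ |u-u_i|\le1/L}\rho_\sig(\delta,\Phi(u)).
\end{equation}
The rule $\delta$ is the same in all voxels, but it may depend on $\Phi$ and $\bu$. For example, it may be maximum likelihood or any Bayes rule in the true model. The supremum over shrinking neighborhoods is the usual protection against superefficiency.

The analysis rests on five lemmas, in which $\Phi\in\cB$ and $\bu\in U^N$ are arbitrary. The first is an approximation result of the type introduced by Birman and Solomyak (1967).

\begin{lemma}\label{lem:app}
Let $F=\sum_\om F_\om\psi_\om$ take values in a Hilbert space, with $\sum_\om4^{\alpha|\om|}\|F_\om\|^2\le b^2$.
\begin{itemize}
\item[\rm(i)] For $u,v\in U$, one has $\|F(u)\|\le Cb$ and $\|F(u)-F(v)\|\le Cb|u-v|^{1/4}$.
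\item[\rm(ii)] For $\eta\in[\eps^2,1]$, there is $S\subset\Omega$ with $|S|\preceq\eta^{-1/\alpha}$ and $\sup_U\|F-\sum_{\om\in S}F_\om\psi_\om\|\le Cb\eta$.
\item[\rm(iii)] For $\eta\in[\eps^{3/2},1]$, there is $\Psi\in\cN$ with $w(\Psi)\preceq\eta^{-1/\beta}$ and $\sup_U\|\Phi-\Psi\|\le\eta$.
\end{itemize}
\end{lemma}

The second lemma shows that Step~2 makes few large errors. Put $e_i=\|\widehat q_i-q_i\|$.

\begin{lemma}\label{lem:den}
With probability at least $1-\eps^4$,
\[
\frac1N\sum_ie_i^2\preceq\sig^2+\eps^{4\beta/(2\beta+1)},\qquad\sum_ie_i^2\,\II(e_i>\sig L/10)\preceq\sig^{2-1/\beta}.
\]
\end{lemma}

The third lemma explains the sketch. Describing the model to accuracy $\eta$ costs $\eta^{-1/\beta}$, but locating the voxels on it costs only $\eta^{-1/\alpha}$. The saving matters because Step~4 multiplies this cost by the noise amplification of the deconvolution.

\begin{lemma}\label{lem:sk}
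With probability at least $1-\eps^4$, for every $\eta\in[\eps,1]$ there is $\Xi\in\cN$ with $w(\Xi)\preceq\eta^{-1/\alpha}$ such that
\[
\|G\Phi(\widehat u_i(\Xi))-q_i\|\le5(e_i+\eta),\qquad i=1,\dots,N.
\]
\end{lemma}

The fourth lemma says that one of the rules in (c) imitates the oracle.

\begin{lemma}\label{lem:or}
There is a nonrandom pair $(\Psi,\bt)$ in {\rm(c)}, with weight $\preceq\sig^{-1/\beta}$, such that
\[
\frac1N\sum_i\rho_{\sig_+}(\delta_{\Psi,\bt},f_i)\le(1+C/L)\Ror+C\sig^2/L .
\]
\end{lemma}

The last lemma is a model selection bound in the style of Birg\'e and Massart (2001). Its use with the spaces (b) is related to the treatment of composite functions by Baraud and Birg\'e (2014). Put $\theta_m=(\Pi_mf_i)_{i\le N}$.

\begin{lemma}\label{lem:sel}
Let $\widehat r_m$ be the conditional expectation of $N^{-1}\sum_i\|\widehat f_{im}-\Pi_mf_i\|^2$ given $(Y_i^+)_{i\le N}$ and $T$. For every $m$ and every candidate $\cM$ of type {\rm(a)}, {\rm(b)} or {\rm(c)},
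\begin{align}
\widehat r_m&\le(1+4/L)\,N^{-1}\dist^2(\theta_m,\cM)+CL^5\eps^24^{mr}w(\cM),\label{sel1}\\
\widehat r_m&\le C4^{-ms}+CL^5\eps^4.\label{sel2}
\end{align}
\end{lemma}

The two theorems that follow concern the same estimator \eqref{fhat}.

\begin{theorem}\label{th:reg}
For all $\Phi\in\Breg$ and $\bu\in U^N$,
\[
\cR(\widehat f;\Phi,\bu)\le(1+C/L)\,\Ror+C\sig^2/L+L^C\Delta_0 .
\]
\end{theorem}

\begin{theorem}\label{th:all}
For all $\Phi\in\cB$ and $\bu\in U^N$,
\begin{align}
\cR(\widehat f;\Phi,\bu)&\le(1+C/L)\,\Ror+C\sig^2/L+L^C\sig^{2\mu}\big(\sig^{-1/\beta}/N\big)^\mu,\label{all1}\\
\cR(\widehat f;\Phi,\bu)&\le L^C\big\{R(\Phi,\sig L)+\sig^2+\Delta_1\big\}.\label{all2}
\end{align}
\end{theorem}

On $\Bpar$ one has $\Ror\le R(\Phi,\sig)\le R(\Phi,\sig L)\preceq\sig^2$. Hence, for $B\ge B_0$ and up to logarithmic factors, Theorems~\ref{th:low}--\ref{th:all} identify the minimax risks:
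\[
\cR(\Breg)\approx\sig^2+\Delta_0,\qquad\cR(\Bpar)\approx\sig^2+\Delta_1 .
\]
If $\bu$ is observed, one can use $u_i$ in place of $\widehat u_i(\Xi)$ in (b). The proof of Theorem~\ref{th:reg} then gives a risk $\preceq\Delta_0$ on the whole ball $\cB$. So the larger rate over $\Bpar$ is caused entirely by hiding the parameters.

The upper bounds use $G$ only through its boundedness and the relations $D_mG=\Pi_m$ and $\|D_m\|_F^2\le C4^{mr}$. They therefore hold for other mildly ill-posed problems too, such as diagonal operators with singular values of order $(l+1)^{1/2-r}$.

\section{Consequences for kinetic modeling}

Substituting a power of $\sig$ for $N$ in the theorems gives the number of voxels that can replace knowledge of the model.

\begin{corollary}\label{cor:thr}
Let $N=\lfloor\sig^{-\nu}\rfloor$ with $\nu\ge0$ fixed, let $B\ge B_0$, and let $\sig\to0$. Let $\nu_0$ and $\nu_1$ be given by \eqref{nu0} and \eqref{nu1}.
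\begin{itemize}
\item[\rm(i)] The bound $\cR(\widehat f;\Phi,\bu)\le(1+o(1))\Ror+o(\sig^2)$ holds uniformly over $\Breg$ if $\nu>\nu_0$. It holds uniformly over $\cB$ if $\nu>1/\beta+2r/s$.
\item[\rm(ii)] If $\nu>\nu_1$, then $\cR(\widehat f;\Phi,\bu)\preceq\sig^2$ uniformly over $\Bpar$.
\item[\rm(iii)] If $\nu<\nu_0$, then $\cR(\Breg)\ge\sig^{2-c}$. If $\nu<\nu_1$, then $\cR(\Bpar)\ge\sig^{2-c}$. On both classes $\Ror\preceq\sig^2$.
\end{itemize}
\end{corollary}

For $\alpha\le s$ one has $1/\beta+2r/s=\nu_1$, so both statements in (i) are sharp. For $\alpha>s$ the rates are still sharp, but we only locate the threshold for leading constant one over all of $\cB$ between $\nu_1$ and $(2r+1)/s$. As an illustration, let $r=1$ and $s=\alpha=2$. Deconvolving each voxel separately gives the rate $\sig^{4/3}$. The rate $\sig^2$ requires about $\sig^{-1}$ voxels over $\Breg$ and about $\sig^{-3/2}$ voxels over $\Bpar$, for every fixed $d$.

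\begin{corollary}\label{cor:cr}
Let $\Phi\in\cB$ be fixed, injective on $U$ and twice continuously differentiable in the norm $\|\cdot\|_s$. Suppose that $I(u)=\dot\Phi(u)^*G^*G\dot\Phi(u)$ is nonsingular on $U$, and that all $u_i$ lie in a fixed compact subset of $(0,1)^d$. If $N=\lfloor\sig^{-\nu}\rfloor$ with $\nu>\nu_0$, then
\[
\cR(\widehat f;\Phi,\bu)\le(1+o(1))\,\frac{\sig^2}N\sum_{i=1}^N\operatorname{Tr}\big[\dot\Phi(u_i)^*\dot\Phi(u_i)\,I(u_i)^{-1}\big].
\]
\end{corollary}

Indeed, $G$ is injective, so compactness gives $\|G\Phi(u)-G\Phi(v)\|\ge c|u-v|$. Hence $\Phi$ is regular for some $B$. For the maximum likelihood estimator $\widetilde u$ in the known model, $(\widetilde u-u)/\sig$ converges to $N(0,I(u)^{-1})$ together with its moments, uniformly on interior compact sets (Ibragimov and Has'minskii (1981), Chapter~III). Take $\delta=\Phi(\widetilde u)$ in \eqref{oracle} and apply Corollary~\ref{cor:thr}.

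The right-hand side is the average Cram\'er-Rao bound of the true model. The corollary covers the compartment models $\sum_ja_je^{-k_jt}$ with any fixed number of terms, if the amplitudes lie in compact positive intervals and the rates in disjoint compact positive intervals. The estimator needs only an upper bound $d$ on the number of parameters.

Clustering cannot do this when $d$ is large. Take $\Phi$ as in Corollary~\ref{cor:cr}, and take points $u_i$ at mutual distances at least $cN^{-1/d}$. An estimator with at most $N/2$ distinct values errs by $cN^{-1/d}$ in at least half of the voxels. It therefore needs $N\ge c\sig^{-d}$ to reach the rate $\sig^2$. For $\nu_0<\nu<d$, our estimator pools efficiently although no two curves are within the noise level of each other.

\section{Proofs}

Let $\bar u$ denote a point of $U_\eps$ nearest to $u$. By \eqref{wav} and Lemma~\ref{lem:app}(i), whose proof uses nothing else,
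\begin{equation}\label{grid}
\|\Phi(u)\|_s\le C,\qquad\|\Phi(u)-\Phi(\bar u)\|_s\le C\eps^2 .
\end{equation}

We first record a bound for least squares. Let $Y=q+x\xi$, and let $\mathcal X\subset H$ be finite. Let $\ell$ be the minimum of $x^{-2}(\|q'\|^2-2\langle Y,q'\rangle)$ over $q'\in\mathcal X$, and let $\ell^0$ be the value of this expression at $q$. Let $e$ be the distance from a minimizer to $q$, and let $a=\dist(q,\mathcal X)$. Put $Z=\max_{q'\in\mathcal X}\langle\xi,q'-q\rangle^2/\|q'-q\|^2$, with $0/0=0$. The criterion minus $\ell^0$ equals $x^{-2}\|q'-q\|^2-2x^{-1}\langle\xi,q'-q\rangle$. Therefore
\begin{equation}\label{ls}
\frac{e^2}{2x^2}-2Z\le\ell-\ell^0\le\frac{3a^2}{2x^2}+2Z,\qquad\EE\exp(Z/4)\le\sqrt2\,|\mathcal X| .
\end{equation}
In particular, if $q\in G\Phi(U)$, $\mathcal X=G\Phi(U_\eps)$ and $x\ge\eps$, then
\begin{equation}\label{ls2}
\Pr\big(e>Cx\sqrt L\big)\le\eps^4 .
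\end{equation}
Define the modulus
\[
M(x)=\sup\{\|\Phi(u)-\Phi(v)\|:\ u,v\in U,\ \|G\Phi(u)-G\Phi(v)\|\le x\}.
\]
The two-point bound (Tsybakov (2009), Theorem~2.2) and \eqref{ls2} give
\begin{equation}\label{known}
c\,M(x)^2\le R(\Phi,x)\le M(Cx\sqrt L)^2+C\eps^4,\qquad x\ge\eps .
\end{equation}
A regular model has $M(x)\le Bx$, so it belongs to $\Bpar$ for small $\sig$.

Finally, put
\[
\Gamma(k)=(\eps^2k)^\mu k^{-2\alpha(1-\mu)},\qquad K_\eps=\min\{N,\eps^{-2/(2\alpha+1)}\}.
\]
The function $\Gamma$ is monotone, and \eqref{D0} says that $\Delta_0=\max\{\Gamma(1),\Gamma(K_\eps)\}$. Since $r\mu=s(1-\mu)$, a weighted geometric mean gives
\begin{equation}\label{geo}
\min\{4^{mr}x,\ 4^{-ms}y\}\le x^\mu y^{1-\mu},\qquad x,y>0 .
\end{equation}

\subsection{Proof of the lower bounds for the risk}

We use Assouad's argument in the following form. Split the voxels into $K\le N$ groups of size at most $2N/K$. Suppose that for each $\zeta\in\{0,1\}^K$ some admissible pair $(\Phi,\bu)$ produces the curve $f^0_k+\zeta_kh$ in every voxel of group $k$. Here $f^0_k$ and $h$ do not depend on $\zeta$. Then
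\begin{equation}\label{assouad}
\|Gh\|\le\eps\sqrt K\quad\Longrightarrow\quad\text{the minimax risk is at least }c\|h\|^2 .
\end{equation}
Indeed, changing one bit gives Kullback divergence at most one. Under the uniform prior on $\zeta$, the two-point bound then gives Bayes risk at least $c\|h\|^2$ in each voxel.

All models below depend on $u$ only through its first coordinate, denoted by $y$. We extend them to $\RR^d$ by a fixed smooth cutoff equal to one on $U$. Let $\chi$ be a smooth function supported in $(-1/2,1/2)$ with $\chi(0)=1$. After the cutoff, a sum of the functions $\chi(Ky-k)$ with coefficients in $\{0,1\}$ has Sobolev norm of order $\alpha$ at most $CK^\alpha$. It follows that all the models below lie in $\cB$ once the constant $c_0\in(0,1/10)$ is small enough.

\pf{Proof of Theorem \ref{th:low}(i)}
Let $K=1$ or $K=\lfloor K_\eps\rfloor$, so that $\eps\sqrt K\le K^{-\alpha}$. By Lemma~\ref{lem:toe}(ii), there is $h$ whose first three Laguerre coefficients vanish and such that
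\[
\|h\|_s\le c_0K^{-\alpha},\qquad\|Gh\|\le c_0\eps\sqrt K,\qquad\|h\|^2\ge c\,\Gamma(K).
\]
Put
\[
\Phi_\zeta(y)=c_0y\ph_0+h\sum_{k=1}^K\zeta_k\chi(Ky-k),
\]
and place group $k$ at $y=k/K$. Since $\alpha\ge1$, the Lipschitz constant of $\Phi_\zeta$ in the norm $\|\cdot\|_s$ is at most $c_0(1+\|\chi'\|_\infty)$. The first Laguerre coefficient shows that $\|G\Phi_\zeta(y)-G\Phi_\zeta(y')\|\ge c_gc_0|y-y'|$. So $\Phi_\zeta$ is regular with $B_0=(1+\|\chi'\|_\infty)/c_g$. The design does not depend on $\zeta$, and \eqref{assouad} gives the bound $c\Delta_0$.

For the bound $c\sig^2$, apply \eqref{assouad} with $K=N$ to the model $c_0y\ph_0$, placing voxel $i$ at $y=c\sig\zeta_i$. \qed

\pf{Proof of Theorem \ref{th:low}(ii)}
The bound $c\sig^2$ follows from (i). Put $\varrho=\sig L^2$. We use helices
\begin{equation}\label{helix}
\Phi(y)=c_0\cos(4\pi y)\ph_0+c_0\sin(4\pi y)\ph_1+W(y)+2y\,p .
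\end{equation}
Here $W$ has period $1/2$ and Lipschitz constant at most $C$. The vector $p$ satisfies $\|p\|\le C$ and $\|Gp\|\ge c\varrho$. Both $W(y)$ and $p$ are orthogonal to $\ph_0$ and $\ph_1$.

Every such helix in $\cB$ belongs to $\Bpar$. To see this, let $\|G\Phi(y)-G\Phi(y')\|\le x$. As $G$ is lower triangular with nonzero diagonal, the first two coefficients of $\Phi(y)-\Phi(y')$ are $O(x)$. Hence $y-y'=j/2+O(x)$ for an integer $j$, and $\|\Phi(y)-\Phi(y')-jp\|\le Cx$. Applying $G$ gives $|j|\,\|Gp\|\le Cx$. So $j=0$ whenever $x\le c\varrho$, and $M(x)\le Cx$ in that range. By \eqref{known}, $R(\Phi,\sig L)\le C\sig^2L^3\le\sig^2L^4$.

\medskip
\emph{Hidden sheets.} Let $K=\min\{N,\lfloor(c_0/\varrho)^{1/\alpha}\rfloor\}$. Take $h$ from Lemma~\ref{lem:toe}(ii) with
\[
\|h\|_s\le c_0,\qquad\|Gh\|\le c_0\eps\sqrt K,\qquad\|h\|^2\ge c(\eps^2K)^\mu .
\]
For $\zeta=(\zeta_0,\dots,\zeta_{K-1})\in\{0,1\}^K$, use \eqref{helix} with
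\[
p=\varrho\ph_2+h,\qquad W(y)=-\varrho\,\ph_2\sum_{k\in\ZZ}\zeta_{k\bmod K}\,\chi(2Ky-k).
\]
The inequality $\varrho K^\alpha\le c_0$ gives the required smoothness, and triangularity gives $\|Gp\|\ge c\varrho$. Place group $k$ at $y=k/(2K)+\zeta_k/2$. The first two coefficients of its curve do not depend on $\zeta$. Neither does the third, which equals $\varrho(k/K+\zeta_k)-\varrho\zeta_k$. The rest of the curve is $(k/K+\zeta_k)h$. So \eqref{assouad} yields
\begin{equation}\label{low1}
\cR(\Bpar)\ge c\,\sig^{2\mu}(K/N)^\mu\ge L^{-C}\sig^{2\mu}\min\{1,(\sig^{-1/\alpha}/N)^\mu\}.
\end{equation}

\emph{Hidden direction.} Let $J=\lfloor(c_0/\varrho)^{1/s}/3\rfloor$ and $n=\min\{N,\lfloor c_1JL^{-8}\rfloor\}$, where $c_1$ is a small constant. Then $n\ge1$ for small $\sig$. For $\vartheta\in\{-1,1\}^J$ put
\[
h_\vartheta=\varrho J^{-1/2}\sum_{l=1}^J\vartheta_l\,\ph_{2l}.
\]
Then $\|h_\vartheta\|_s\le c_0$, and $\|Gh_\vartheta\|\ge c\varrho$ by Lemma~\ref{lem:toe}(iii). Take $h$ from Lemma~\ref{lem:toe}(ii) with $\|h\|_s\le c_0$, $\|Gh\|\le c_0\sig$ and $\|h\|\ge c\sig^\mu\ge2\varrho$. Use \eqref{helix} with $p=2(h_\vartheta+h)$ and $W\equiv-p/2$. For $i\le n$, place voxel $i$ at $y=(1+\zeta_i)/4$, where now $\zeta_i=\pm1$. Place the other voxels at $y=1/4$. Then
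\[
f_i=c_0\ph_0+\zeta_i(h_\vartheta+h)\quad(i\le n),\qquad f_i=-c_0\ph_0\quad(i>n).
\]
Let all the signs $\vartheta_l$ and $\zeta_i$ be independent and uniform. The next calculation is familiar from high-dimensional two-component mixtures; compare Ndaoud (2022).

Fix $i\le n$ and reveal $\zeta_j$ for all $j\ne i$. Deleting the term $\zeta_ih$ from $f_i$ changes the law of the data by at most $c_0$ in total variation. Delete it and subtract all known terms. The remaining data can be simulated from the direct observations $\zeta_jh_\vartheta+\sig\|G\|^{-1}\xi_j$, $j\le n$: apply $G$, and add independent Gaussian noise with covariance $\sig^2(I-GG^*/\|G\|^2)$. For these direct observations, a sufficient statistic consists of $J$ independent pairs
\[
X_l=b\vartheta_l+Z_l,\qquad X_l'=\zeta_ia\vartheta_l+Z_l',\qquad a=\frac{\|G\|L^2}{\sqrt J},\quad b=a\sqrt{n-1},
\]
with independent standard normal $Z_l,Z_l'$. For small $c_1$ we have $a,b\le1$.

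The two marginal laws of a pair do not depend on $\zeta_i$. With respect to their product, the pair has density $1+\zeta_i\tanh(bX_l)\tanh(aX'_l)$. Since $|\tanh x|\le|x|$, the $\chi^2$-divergence of all $J$ pairs from this product law is at most
\[
(1+4a^2b^2)^J-1\le\exp(4Jna^4)-1\le\exp(4\|G\|^4c_1)-1 .
\]
Hence, for small $c_1$, the laws of the original data under $\zeta_i=1$ and $\zeta_i=-1$ are within $1/2$ in total variation. The two sets of possible values of $f_i$ are at distance at least $2\|h\|-2\varrho\ge\|h\|$. So each voxel $i\le n$ has Bayes risk at least $c\|h\|^2$, and
\begin{equation}\label{low2}
\cR(\Bpar)\ge c\,\sig^{2\mu}\,n/N\ge L^{-C}\sig^{2\mu}\min\{1,\sig^{-1/s}/N\}.
\end{equation}
Inequalities \eqref{low1} and \eqref{low2} together prove the claim. \qed

\subsection{Proof of the upper bounds for the risk}

\pf{Proof of Lemma \ref{lem:app}}
Fix a vector of levels with sum $j$. At most $C2^j$ of its wavelets are nonzero on $U$, and at most $C$ are nonzero at any one point. Each is bounded by $C2^{j/2}$ and has Lipschitz constant at most $C2^{3j/2}$. Their coefficients have $\ell^2$-norm at most $b2^{-\alpha j}$. So this level vector contributes at most $Cb2^{-j/2}$ to $\|F(u)\|$, and at most
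\[
Cb2^{-j/2}\min(1,2^j|u-v|)\le Cb2^{-j/4}|u-v|^{1/4}
\]
to $\|F(u)-F(v)\|$. Summation proves (i).

The levels with $2^j>\eps^{-8}$ contribute at most $Cb\eps^2$ in total. For each of the $O(L^d)$ other level vectors, keep the $k=\lceil(L^d/\eta)^{1/\alpha}\rceil$ coefficients in $\Omega$ of largest norm. Something is discarded only if $2^j\ge ck$. In that case the error is at most $C2^{j/2}\,b2^{-\alpha j}k^{-1/2}\le Cbk^{-\alpha}$. This proves (ii).

For (iii), put $\eta'=\eta/L^2$. For each $m$ with $2^{ms}\eta'\le1$, apply (ii) to $\Pi_m\Phi$ with $b=C2^{-ms}$ and accuracy $2^{ms}\eta'$. Discard the other blocks. The total error is at most $CL\eta'$. The Laguerre indices used are below $2(\eta')^{-2}\le\eps^{-4}$. The number of scalar coefficients is
\[
\preceq\sum_{m:\ 2^{ms}\eta'\le1}2^m(2^{ms}\eta')^{-1/\alpha}\preceq\eta^{-1/\alpha}+\eta^{-1/s}.
\]
Rounding them to $\eps^{10}\ZZ$ adds an error of at most $CL^d\eps^{10}\eps^{-2}\eps^{-4}\le\eps^3$. \qed

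\pf{Proof of Lemma \ref{lem:den}}
Let $a_i(\Psi)$ and $Z_i(\Psi)$ be the quantities in \eqref{ls} for $Y_i^+$ and $\mathcal X=G\Psi(U_\eps)$. Put
\[
\Sigma(\Psi)=\sum_i[Z_i(\Psi)-z]_+,\qquad\mathcal A(\Psi)=\sum_i\Big[\frac{3a_i(\Psi)^2}{2\sig_+^2}-2\Big]_+ .
\]
By \eqref{ls} and the choice of $z$, we have $\EE\exp([Z_i(\Psi)-z]_+/4)\le1+1/N$. By independence, $\EE\exp(\Sigma(\Psi)/4)\le3$. So $\Sigma(\Psi)\le8w(\Psi)$ for all $\Psi\in\cN$, except on an event of probability at most $3\sum_\Psi e^{-2w(\Psi)}\le\eps^4$. We work outside this event.

By \eqref{ls},
\[
\ell_i(\Psi)-\ell_i(\Psi')\le\frac{3a_i(\Psi)^2}{2\sig_+^2}+2Z_i(\Psi)+2Z_i(\Psi').
\]
Since $\lambda=4z+2$, it follows that $\Lambda(\widehat\Psi)\le\Lambda(\Psi)\le\mathcal A(\Psi)+32w(\Psi)$ for every $\Psi\in\cN$. In the other direction, \eqref{ls} gives
\[
\frac{e_i^2}{2\sig_+^2}\le\ell_i(\widehat\Psi)-\ell_i(\Psi)+\frac{3a_i(\Psi)^2}{2\sig_+^2}+2Z_i(\widehat\Psi)+2Z_i(\Psi).
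\]
Subtract $2\lambda=\lambda+2+4z$, take positive parts, and sum over $i$. By \eqref{crit},
\begin{align*}
\sum_i\Big[\frac{e_i^2}{2\sig_+^2}-2\lambda\Big]_+
&\le\big\{\Lambda(\widehat\Psi)-16w(\widehat\Psi)+16w(\Psi)\big\}+\mathcal A(\Psi)+16w(\widehat\Psi)+16w(\Psi)\\
&\le2\mathcal A(\Psi)+64w(\Psi).
\end{align*}
Take $\Psi$ from Lemma~\ref{lem:app}(iii). By \eqref{grid}, $a_i(\Psi)\le C\eta$ for all $i$. Since $\lambda\le CL$, the choice $\eta=\eps^{2\beta/(2\beta+1)}$ proves the first claim. The choice $\eta=c\sig$ makes $\mathcal A(\Psi)=0$. This proves the second claim, because $e_i>\sig L/10$ implies $e_i^2\ge8\lambda\sig_+^2$. \qed

\pf{Proof of Lemma \ref{lem:sk}}
Condition on the $Y_i^+$. For a fixed $q$, the variable $\|Tq\|^2$ has the law of $\|q\|^2\chi^2_{n_0}/n_0$. The set $\{\widehat q_i\}_{i\le N}\cup G\Phi(U_\eps)$ has at most $e^{C_dL}$ points. By a union bound, with probability at least $1-\eps^5$ the sketch changes all distances in this set by a factor between $1/2$ and $2$. This is the lemma of Johnson and Lindenstrauss (1984).

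Next let $V=\sum_\om4^{\alpha|\om|}\|TG\Phi_\om\|^2$. By \eqref{wav}, $\EE V\le C$. Unless $V=0$ almost surely, $n_0V/\EE V$ is a convex combination of $\chi^2_{n_0}$ variables. Jensen's inequality gives $\EE\exp\{n_0V/(4\EE V)\}\le2^{n_0/2}$. Hence $V\le4\EE V$ with probability at least $1-e^{-n_0/2}\ge1-\eps^5$.

Suppose that both events occur. The function $\sum_\om(TG\Phi_\om)\psi_\om$ equals $TG\Phi$ on $U_\eps$ almost surely, and its values lie in a space of dimension $n_0\preceq1$. Apply Lemma~\ref{lem:app}(ii) to it with accuracy $\eta/L$, and round the coefficients. We obtain $\Xi\in\cN$ with $w(\Xi)\preceq\eta^{-1/\alpha}$ and $\|\Xi-TG\Phi\|\le\eta$ on $U_\eps$. Write $\widehat u_i=\widehat u_i(\Xi)$. By its definition,
\begin{align*}
\|G\Phi(\widehat u_i)-\widehat q_i\|&\le2\|TG\Phi(\widehat u_i)-T\widehat q_i\|\\
&\le2\|TG\Phi(\bar u_i)-T\widehat q_i\|+4\eta\ \le\ 4e_i+C\eps^2+4\eta .
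\end{align*}
The claim follows by the triangle inequality, since $C\eps^2\le\eta$. \qed

\pf{Proof of Lemma \ref{lem:or}}
Let $F$ be measurable with $0\le F\le C$, and let $\|q-q'\|=\gamma x$ with $\gamma\le1$. Under the law of $q'+x\xi$, its log-likelihood ratio against the law of $q+x\xi$ is $N(\gamma^2/2,\gamma^2)$. This exceeds $4\gamma\sqrt L$ with probability at most $\eps^4$. Therefore
\begin{equation}\label{shift}
\EE F(q'+x\xi)\le e^{4\gamma\sqrt L}\,\EE F(q+x\xi)+C\eps^4 .
\end{equation}
Combine this with $\|v+v'\|^2\le(1+1/L)\|v\|^2+(1+L)\|v'\|^2$. If $\delta$, $f$ and $f'$ are bounded by $C$ and $\|f-f'\|\le2\sig L^{-2}$, we get
\begin{equation}\label{move}
\rho_{\sig_+}(\delta,f')\le(1+C/L)\,\rho_{\sig_+}(\delta,f)+C\sig^2/L .
\end{equation}

Let $\delta$ attain the infimum in \eqref{oracle} to within $\eps^4$. By \eqref{grid} and projection onto a ball, we may assume $\|\delta\|\le C$. We convert $\delta$ into a rule for the noise level $\sig_+$ by simulating the missing part of the data. The idea is that of sample amplification (Axelrod {\it et al.}~(2020)). Given $Y^+=G\Phi(u)+\sig_+\xi$, let $\widetilde q$ be the least squares estimator in $G\Phi(U_\eps)$. With an independent white noise $\xi'$, put
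\[
\delta^+(Y^+)=\EE\Big[\,\delta\Big(\frac{Y^++\tau^2(\widetilde q+\sig_-\xi')}{1+\tau^2}\Big)\ \Big|\ Y^+\Big].
\]
If $\widetilde q$ were replaced by $G\Phi(u)$, the argument of $\delta$ would be an observation of $G\Phi(u)$ at noise level $\sig$. By \eqref{ls2}, $\|\widetilde q-G\Phi(u)\|\le C\tau\sqrt L\,\sig_-$ with probability at least $1-\eps^4$. On this event, apply \eqref{shift} conditionally on $Y^+$ with $x=\sig_-$. Since $\tau L=1/L$, Jensen's inequality gives
\begin{equation}\label{amp}
\rho_{\sig_+}(\delta^+,\Phi(u))\le(1+C/L)\,\rho_\sig(\delta,\Phi(u))+C\eps^4,\qquad u\in U .
\end{equation}

Take $\Psi$ from Lemma~\ref{lem:app}(iii) with $\eta=\sig L^{-2}$. Let $t_Q$ be the maximum of $\rho_{\sig_+}(\delta^+,\Psi(u))$ over $u\in Q\cap U_\eps$, rounded up to $\eps^{10}\ZZ$. Then the rule $\delta_{\Psi,\bt}$ exists, is bounded by $C$, and has weight $\preceq\sig^{-1/\beta}$. Let $Q$ be the cube that contains $\bar u_i$. Use \eqref{move} with $f=\Psi(\bar u_i)$ and $f'=f_i$. Then bound $t_Q$ by \eqref{move} and \eqref{amp}. This gives
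\begin{align*}
\rho_{\sig_+}(\delta_{\Psi,\bt},f_i)&\le(1+C/L)\,t_Q+C\sig^2/L\\
&\le(1+C/L)\sup_{u\in Q}\rho_\sig(\delta,\Phi(u))+C\sig^2/L .
\end{align*}
Every point of $Q$ is within $1/L$ of $u_i$. Averaging over $i$ completes the proof. \qed

\pf{Proof of Lemma \ref{lem:sel}}
Write $\theta=\theta_m$. By \eqref{grid}, $\|\theta\|^2\le CN4^{-ms}$. If $\eps\|D_m\|_F>1$, the estimate is zero, and $\eps^24^{mr}\ge c$ by Lemma~\ref{lem:toe}(i). Both claims then hold trivially.

Otherwise, condition on $(Y_i^+)$ and $T$. The candidates are then fixed, and the array $(D_mY_i^-)$ equals $\theta+\xi$. Here $\xi$ has independent, identically distributed Gaussian components with mean zero and second moment $v=\sig_-^2\|D_m\|_F^2$. We have
\begin{equation}\label{v}
v/N\le CL^4\min\{1,\eps^24^{mr}\}.
\end{equation}
Each candidate $\cM$ is a translate of $V\otimes H_m$, for a subspace $V\subset\RR^N$ with $\max(1,\dim V)\le w(\cM)$. Let $\xi(\cM)$ be the norm of the projection of $\xi$ onto the linear span of $\cM\cup\{\theta\}$. Then $\EE\xi(\cM)^2\le v(\dim V+2)\le3vw(\cM)$. The covariance of $\xi$ has operator norm at most $v$, so Gaussian concentration gives
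\[
\Pr\{\xi(\cM)^2>10vw(\cM)+4vx\}\le e^{-w(\cM)-x},\qquad x>0 .
\]
Hence $Z=\max_\cM[\xi(\cM)^2-10vw(\cM)]_+$, with the maximum over types (a)--(c), satisfies $\EE Z\le4v\eps^5$. Also, $Z_0=\xi(\{0\})^2$ satisfies $\EE Z_0\le v$.

For any $\cM$, including $\{0\}$, and any $x\in\cM$,
\[
2|\langle\xi,x-\theta\rangle|\le L^{-1}\|x-\theta\|^2+10Lvw(\cM)+L(Z+Z_0).
\]
Let $\widehat\theta$ be the array selected in Step~4. Compare the criterion at $\widehat\theta$ and at $x$, and apply the last inequality to both arrays. This gives
\[
(1-1/L)\|\widehat\theta-\theta\|^2\le(1+1/L)\|x-\theta\|^2+20Lvw(\cM)+2L(Z+Z_0).
\]
Taking expectations and using \eqref{v} proves \eqref{sel1}.

If a candidate of positive weight $w$ is selected, comparison with $\{0\}$ gives
\[
\|\widehat\theta\|^2+10Lvw\le2\langle\theta+\xi,\widehat\theta\rangle\le2\|\theta\|\|\widehat\theta\|+L^{-1}\|\widehat\theta\|^2+10Lvw+LZ .
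\]
Thus $\|\widehat\theta\|^2\le C\|\theta\|^2+CLZ$ in all cases, and \eqref{sel2} follows from \eqref{v}. \qed

\pf{Four bounds for one block}
Put $r_m=\EE\widehat r_m$, so that the risk is $\sum_mr_m$. Since $\|D_m\|_F\|G\|\ge\|\Pi_m\|_F=2^{m/2}$, the blocks with $2^m>\eps^{-4}$ are estimated by zero. As $s\ge1/2$, they contribute at most $C\eps^4$ in total. It remains to treat $O(L)$ blocks. By \eqref{sel2}, and by \eqref{sel1} with candidate (a),
\begin{align}
r_m&\preceq4^{-ms}+\eps^4,\label{b0}\\
r_m&\preceq4^{mr}\sig^2 .\label{ba}
\end{align}
Let $o_m=N^{-1}\sum_i\EE\|\Pi_m(\delta_{\Psi,\bt}(Y_i^+)-f_i)\|^2$ for the pair in Lemma~\ref{lem:or}. Candidate (c) gives
\begin{equation}\label{bc}
r_m\le(1+4/L)\,o_m+L^C4^{mr}\eps^2\sig^{-1/\beta},\qquad\sum_mo_m\le(1+C/L)\Ror+C\sig^2/L .
\end{equation}

For candidates of type (b), define
\[
M_m(x)=\sup\{\|\Pi_m(\Phi(u)-\Phi(v))\|:\ u,v\in U,\ \|G\Phi(u)-G\Phi(v)\|\le x\}.
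\]
Let $\mathcal E$ be the event on which the conclusions of Lemmas~\ref{lem:den} and~\ref{lem:sk} hold. By \eqref{sel2}, its complement contributes at most $C\eps^4$ to $r_m$. Fix $\eta\in[\eps,1]$. On $\mathcal E$, take $\Xi$ from Lemma~\ref{lem:sk}, and take $S$ from Lemma~\ref{lem:app}(ii) applied to $\Pi_m\Phi$. The resulting candidate has weight $\preceq\eta^{-1/\alpha}$. It contains an array whose $i$th entry is within $C2^{-ms}\eta$ of $\Pi_m\Phi(\widehat u_i(\Xi))$. Therefore, on $\mathcal E$,
\begin{equation}\label{bb}
\widehat r_m\preceq\frac1N\sum_iM_m(5e_i+5\eta)^2+4^{-ms}\eta^2+4^{mr}\eps^2\eta^{-1/\alpha}.
\end{equation}

\pf{Proof of Theorem \ref{th:reg}}
We first show that
\begin{equation}\label{regblock}
r_m\le L^{C_1}(4^{-ms}\sig^2+\Delta_0)
\end{equation}
for a constant $C_1$. Note that $\eps^4\le\Delta_0$. Define $k>0$ by $4^{mr}\eps^2k=4^{-ms}k^{-2\alpha}$. Then $k\le\eps^{-2/(2\alpha+1)}$, and both sides equal $\Gamma(k)$. There are three cases.

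If $k<1$, then $4^{-ms}<4^{mr}\eps^2$. By \eqref{geo}, $4^{-ms}\le\Gamma(1)$, and \eqref{b0} suffices.

If $k>N$, then $K_\eps=N$ and $4^{mr}\sig^2<4^{-ms}N^{-2\alpha}$. By \eqref{geo}, $4^{mr}\sig^2\le\Gamma(N)$, and \eqref{ba} suffices.

If $1\le k\le N$, then $k\le K_\eps$, so $\Gamma(k)\le\Delta_0$. Regularity gives $M_m(x)\le B2^{-ms}x$. Use \eqref{bb} with $\eta=k^{-\alpha}\in[\eps,1]$, together with Lemma~\ref{lem:den}, to get
\[
r_m\preceq4^{-ms}\sig^2+4^{-ms}\eps^{4\beta/(2\beta+1)}+\Gamma(k)+\eps^4 .
\]
If $\beta=\alpha$, the second term is at most $4^{-ms}k^{-2\alpha}=\Gamma(k)$. If $\beta=s$, it is at most $\eps^{2\mu}$, because $r>1/2$. This proves \eqref{regblock}.

If $\Delta_0\ge\sig^2$, the theorem follows by summing \eqref{regblock}. So suppose that $\Delta_0<\sig^2$. By \eqref{D0}, this forces $N\ge\sig^{-\nu_0}\ge\sig^{-1/\beta}$. Hence
\begin{equation}\label{cheap}
\eps^2\sig^{-1/\beta}\le\eps^{4\beta/(2\beta+1)}\le\Delta_0 .
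\end{equation}
By \eqref{regblock}, the blocks with $4^{ms}>L^{C_1+1}$ contribute at most $C\sig^2/L+L^C\Delta_0$. For the other blocks $4^{mr}\preceq1$. By \eqref{bc} and \eqref{cheap}, they contribute at most $(1+C/L)\Ror+C\sig^2/L+L^C\Delta_0$. \qed

\pf{Proof of Theorem \ref{th:all}}
By \eqref{bc}, \eqref{b0} and \eqref{geo},
\[
r_m\le(1+4/L)\,o_m+L^C\big\{(\eps^2\sig^{-1/\beta})^\mu+\eps^4\big\}.
\]
Summation over $m$ proves \eqref{all1}.

For \eqref{all2}, use \eqref{bb} with $\eta=\sig$. If $e_i\le\sig L/10$, then by \eqref{known}
\[
M_m(5e_i+5\sig)^2\le M(\sig L)^2\le CR(\Phi,\sig L).
\]
For the other voxels we use a bound that holds for every model. The identity $D_mG=\Pi_m$, Lemma~\ref{lem:toe}(i), \eqref{grid} and \eqref{geo} give
\[
M_m(x)^2\le C\min\{4^{mr}x^2,4^{-ms}\}\le Cx^{2\mu}.
\]
These voxels have $e_i\ge\sig$, so $M_m(5e_i+5\sig)^2\le C\sig^{2\mu-2}e_i^2$. The second claim of Lemma~\ref{lem:den} now yields
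\[
r_m\preceq R(\Phi,\sig L)+\sig^2+\sig^{2\mu}\,\frac{\sig^{-1/\beta}}N+4^{mr}\eps^2\sig^{-1/\alpha}.
\]
By \eqref{b0} and \eqref{geo}, the last term can be replaced by $(\eps^2\sig^{-1/\alpha})^\mu=\sig^{2\mu}(\sig^{-1/\alpha}/N)^\mu$. In addition, \eqref{b0}, \eqref{ba} and \eqref{geo} give $r_m\preceq\sig^{2\mu}$. Finally,
\[
\min\{1,\sig^{-1/\beta}/N\}\le(\sig^{-1/\alpha}/N)^\mu+\sig^{-1/s}/N .
\]
So $r_m\preceq R(\Phi,\sig L)+\sig^2+\Delta_1$, and summation over the $O(L)$ blocks proves \eqref{all2}. \qed

\section{Auxiliary facts on triangular Toeplitz matrices}

Put $z=(p-1/2)/(p+1/2)$. This maps the right half-plane onto the unit disc, and $1-z=1/(p+1/2)$. The Laplace transform of $\ph_l$ is $(1-z)z^l$. Identify $f\in H$ with the function $\sum_l\langle f,\ph_l\rangle z^l$ in the Hardy space of the disc. By Assumption~A, $G$ becomes multiplication by
\[
(1-z)^rv(z),\qquad c_g\le|v(z)|\le C_g,
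\]
with $v$ analytic. Thus $G$ is bounded, and its matrix is lower triangular and Toeplitz, with diagonal entry $v(0)$. This representation and part (i) of the next lemma are due to Comte {\it et al.}~(2017) and Vareschi (2015). We include the short proof.

\begin{lemma}\label{lem:toe}
Let Assumption A hold.
\begin{itemize}
\item[\rm(i)] $\|D_m\|_F^2\le C4^{mr}$ for all $m\ge0$.
\item[\rm(ii)] For $0<x\le b$, there is $h$ orthogonal to $\ph_0,\ph_1,\ph_2$ such that $\|h\|_s\le b$, $\|Gh\|\le x$ and $\|h\|\ge c\,x^\mu b^{1-\mu}$.
\item[\rm(iii)] If $f$ is a linear combination of the functions $\ph_{2l}$, then $\|Gf\|\ge c\|f\|$.
\end{itemize}
\end{lemma}

\pf{Proof}
(i) The inverse of the $n\times n$ section of $G$ is the product of the triangular Toeplitz matrices with symbols $1/v$ and $(1-z)^{-r}$. The first has operator norm at most $1/c_g$. The Taylor coefficients of $(1-z)^{-r}$ are $O((l+1)^{r-1})$. Since $r>1/2$, the squared Frobenius norm of the second matrix is at most $Cn\sum_{l<n}(l+1)^{2r-2}\le Cn^{2r}$. Take $n=2^{m+1}$.

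(ii) Fix an integer $k>r+1/2$, and let $P(z)=z^3(1+z+\dots+z^{n-1})^k$. For $|t|\le\pi$ we have $|P(e^{it})|\le\min(n,\pi/|t|)^k$, and for $|t|\le1/n$ we have $|P(e^{it})|\ge cn^k$. Integration over the circle gives
\[
\|P\|^2\ge cn^{2k-1},\qquad\|GP\|^2\le Cn^{2k-2r-1}.
\]
The degree of $P$ is at most $Cn$, so $\|P\|_s\le Cn^s\|P\|$. Take $n=\lceil(b/x)^{1/(s+r)}\rceil$ and $h=cbn^{-s}P/\|P\|$, with $c$ small.

(iii) Here $f(-z)=f(z)$. On the unit circle, $|1-z|^{2r}+|1+z|^{2r}\ge1$. Averaging the integrand of $\|Gf\|^2$ over $z$ and $-z$ gives $\|Gf\|^2\ge c_g^2\|f\|^2/2$. \qed

\end{document}
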